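# Positive Protocols, with and without Dice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive formula may say what agents know, but not what they do not know. Van Ditmarsch, French and Hales observed that two positive public announcements in a row can do more than one. We determine what sequences of them can do on multi-agent S5 models, once dice have been rolled that are independent of the model. With one die that no agent sees, an outside announcer can reproduce every epistemic announcement, and $k$ rounds give exactly level $k$ of the modal alternation hierarchy. If the agents themselves speak, and all take part with a private die, they can achieve every Boolean combination of positive formulas that they can achieve by unrestricted conversation. We also characterise the announcements they can reproduce. On finite models with $n$ information classes, $n$ rounds and $\lceil\log_2 n\rceil+1$ coins per agent suffice. Already for two agents, both bounds are optimal up to an additive constant. Whether two agents can, by positive statements, bring one of them to know an atom in a given finite model is NP-complete without dice, and is decidable in polynomial time with dice.

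## 1 Introduction and overview

In public announcement logic [13], an announcement removes the states where it is false. Arbitrary public announcement logic (APAL) [2] asks whether some announcement makes a goal true, and group announcement logic [1] asks this of announcements made by the agents. See [6] for a survey.

Van Ditmarsch, French and Hales [7] confine the quantifier to *positive* formulas, in which no knowledge operator is negated. Knowledge can often be demonstrated where ignorance cannot, so they take positive announcements to stand for protocols with verifiable messages. The question behind their logic is which states of knowledge such protocols can bring about.

For a single message on a finite model they give the answer: the possible results are the sets of states closed under refinement. But they also show that positive announcements do not compose [7, Prop. 3.6], so this answer does not extend to protocols. We know of no earlier description of what longer sequences can do.

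**An example.** Take three states $u,v,w$, with $p$ true at $u$ and $w$. Agent $a$ cannot distinguish any of them, and the classes of agent $b$ are $\{u,v\}$ and $\{w\}$. Announcing $\neg K_bp$ removes just $w$. No sequence of positive announcements does this, since every positive formula true at $u$ is true at $w$.

Now suppose that a coin has been tossed, that neither agent has seen it, and that it shows tails. Announce first "if the coin shows heads, then $b$ knows $p$", and then "$b$ knows that the coin shows tails". Both messages are positive. After the first, heads remains possible only at $w$. The second therefore removes $w$, and we have announced that $b$ is ignorant.

We show that this effect is general, and we find its limits.

1. For every set of speakers and every $k\geq1$, we characterise the announcements that $k$ positive rounds can reproduce with an independent finite source of uncertainty. Private dice are as good as any such source (Theorem 3.6).
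2. An outside announcer with a hidden die can reproduce every epistemic announcement. The number of rounds needed is its alternation level (Theorem 4.1). On models with infinitely many unseen coins, the iterated positive quantifier is therefore the APAL quantifier (Corollary 4.2). This contrasts with the incomparability theorem of [7].
3. When all agents speak and have private dice, each can convey exactly the disjunctions of statements "I know $\varphi$", where $\varphi$ concerns the facts and the other agents' knowledge or ignorance (Theorem 4.4). This is less than they can say without restriction. Nevertheless, on every model, nothing is lost for goals that are Boolean combinations of positive formulas, such as "$a$ learns $p$ and $b$ does not learn $q$" (Theorem 4.5).
4. On finite models we describe the submodels such conversations can reach, and give matching bounds on rounds and coins (Theorems 5.1 and 5.4).
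5. Without dice, reachability is NP-complete, both for the agents and for an outside announcer (Theorems 6.2 and 6.3).

As in [1, 2, 7], messages are taken literally: listeners do not reason about why a message was chosen. The choice of protocol may depend on the actual state and on the actual roll.

Several ingredients are borrowed. Preservation of positive formulas goes back to [3, 8], and the pooling of knowledge by unrestricted conversation is studied in [3]. Coins are a familiar resource in protocols [4]. We use the faces of a die to name subformulas, much as Tseitin [14] uses fresh variables. The alternation hierarchy is, in dual form, the one Groote and Vaandrager associate with nested simulations [11]. Our types are a variant of the knowledge structures of [10]. Objective formulas are as in [12], and related normal forms appear in [5]. That one can prove knowledge but not ignorance is a basic assumption in Dye's model of disclosure [9].

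Section 2 recalls the background. Section 3 introduces positive protocols and proves the general characterisation. Section 4 treats expressivity, Section 5 rounds and coins, and Section 6 complexity.

## 2 Public announcement logics

Let $A$ be a finite non-empty set of agents and $P$ a countably infinite set of atoms.

### 2.1 Structural notions

A *model* $M=(S,\sim,V)$ has an equivalence relation $\sim_a$ on $S$ for each $a\in A$, and a valuation $V:S\to\mathcal P(P)$. We write $M_s$ for $M$ with designated state $s$, and $[s]_a$ for the $a$-class of $s$. The number of *information classes* of $M$ is the sum, over all agents $a$, of the number of $a$-classes. The restriction of $M$ to $T\subseteq S$ is $M|T$. We allow it to be empty.

A relation $Z$ from the states of $N$ to those of $M$ is a *refinement* if related states have the same valuation, and whenever $t\,Z\,s$ and $t'\sim_a t$, there is $s'\sim_a s$ with $t'\,Z\,s'$. If $t\,Z\,s$, we say that $N_t$ *refines* $M_s$. If the converse of $Z$ is also a refinement, $Z$ is a *bisimulation*.

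A model is *minimal* if distinct states are never bisimilar. The quotient of a finite model by bisimilarity is minimal, has no more information classes, and can be computed in polynomial time.

### 2.2 Syntax and semantics

*Epistemic formulas* are built from atoms, $\top$ and $\bot$ by Boolean connectives and operators $K_a$. We have $M_s\models K_a\varphi$ iff $\varphi$ holds throughout $[s]_a$. The *depth* of a formula is its nesting depth of knowledge operators. We write $[\![\varphi]\!]$ for the set of states where $\varphi$ is true, $M|\varphi$ for the restriction to this set, and $\equiv$ for equivalence on all models. If $\kappa$ is a Boolean combination of formulas $K_a\eta$, for one agent $a$, then
$$K_a\kappa\equiv\kappa,\qquad K_a(\varphi\vee\kappa)\equiv K_a\varphi\vee\kappa. \tag{1}$$

The formula $[\chi]\varphi$ says that if $\chi$ is true, then $\varphi$ is true in $M|\chi$. If $\chi$ and $\varphi$ are epistemic, it has an epistemic equivalent [13]. APAL adds $\Box\varphi$, which is true iff $[\chi]\varphi$ is true for every epistemic $\chi$.

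A *group announcement* is an epistemic formula $\chi=\bigwedge_{a\in A}K_a\chi_a$. An *unrestricted conversation* is a finite sequence of group announcements. It amounts to a single one [1], because announcing $\chi$ and then $\bigwedge_aK_a\chi'_a$ has the same effect as announcing $\bigwedge_aK_a(\chi_a\wedge[\chi]\chi'_a)$.

### 2.3 Positive formulas

The *positive formulas* are given by
$$\psi::=\top\mid\bot\mid p\mid\neg p\mid\psi\wedge\psi\mid\psi\vee\psi\mid K_a\psi .$$
If $\beta$ is Boolean and $\psi$ is positive, we also count $\beta$ and $\beta\to\psi$ as positive.

**Lemma 2.1** ([7, Lemmas 2.23, 3.4, 3.5 and 4.1]).

(a) *If $N_t$ refines $M_s$, every positive formula true in $M_s$ is true in $N_t$. In particular, positive formulas are preserved under restriction.*

(b) *A set of states of a finite model is definable by a positive formula iff it contains every state that refines one of its members. This can be tested in polynomial time.*

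## 3 Positive protocols

Fix a non-empty set $G\subseteq A$ of *speakers*.

**Definition 3.1.** A *device* is a finite model $\Omega$ over new atoms, with a designated state $\omega_0$. The states of $M\otimes\Omega$ are all pairs $(s,\omega)$. Such a pair satisfies the atoms of $s$ and of $\omega$, and $(s,\omega)\sim_a(t,\omega')$ iff $s\sim_at$ and $\omega\sim_a\omega'$.

The device consists of *private dice* if it has the following form. Its domain is $\prod_{b\in G}F_b$, where $F_b$ is the set of *faces* of $b$'s die. Each speaker sees just her own coordinate, and the other agents see nothing. The atom $d_b^f$ is true at $\omega$ iff $\omega_b=f$.

A die with $2^c$ faces can be replaced by $c$ coins, in which case $d_b^f$ abbreviates a conjunction of literals. A one-state device amounts to having no device.

**Definition 3.2.** A *positive protocol with $k$ rounds* consists of a device and formulas
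$$\rho_j=\bigwedge_{a\in G}K_a\psi_{j,a}\qquad(1\le j\le k),$$
where the $\psi_{j,a}$ are positive and may contain device atoms. Its run on $M$ is given by $N_0=M\otimes\Omega$ and $N_j=N_{j-1}|\rho_j$.

- Its *outcome* on $M$ is $\{s\mid(s,\omega_0)\in N_k\}$.
- It *realises* $\chi$ if, for every $M$, the domain of $N_k$ is $[\![\chi]\!]\times\{\omega_0\}$.
- It *achieves* $\gamma$ in $M_s$ if $(s,\omega_0)\in N_k$ and $\gamma$ is true there.

Here $\chi$ and $\gamma$ contain no device atoms.

A protocol that realises $\chi$ thus ends in a copy of $M|\chi$, and all its messages are truthful if $\chi$ was true.

**Definition 3.3.** Let $\Gamma_0=\{\top\}$. The set $\Gamma_{k+1}$ is given by
$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid K_a\Big(\bigwedge_{b\in G\setminus\{a\}}K_b\theta_b\to\varphi\Big),$$
where $a\in A$ and each $\theta_b\in\Gamma_k$. We call $\theta_b$ a *$b$-guard*. The *level* of $\varphi$ is the least $k$ with $\varphi\in\Gamma_k$.

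We have $\Gamma_k\subseteq\Gamma_{k+1}$. When all guards are $\top$, we write the last clause as $K_a\varphi$. So $\Gamma_1$ is the set of positive formulas.

**Lemma 3.4.** *For every positive protocol with $k$ rounds there are $\varphi_a\in\Gamma_k$ such that its outcome on every model is $[\![\bigwedge_{a\in G}K_a\varphi_a]\!]$.*

*Proof.* We construct formulas $\theta^j_{a,\omega}\in\Gamma_j$, depending on $\omega$ only through $[\omega]_a$, such that for all $M$
$$(s,\omega)\in N_j\quad\text{iff}\quad M_s\models\bigwedge_{a\in G}K_a\theta^j_{a,\omega}. \tag{2}$$
Take $\theta^0_{a,\omega}=\top$, and suppose that the formulas for $j$ are given.

For positive $\psi$, define $\psi^\omega\in\Gamma_{j+1}$ as follows. Device literals are replaced by their truth values at $\omega$. Other literals and the constants are unchanged. The translation commutes with $\wedge$ and $\vee$, and
$$(K_a\psi)^\omega=\bigwedge_{\omega'\sim_a\omega}K_a\Big(\bigwedge_{b\in G\setminus\{a\}}K_b\theta^j_{b,\omega'}\to\psi^{\omega'}\Big).$$

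We claim that $\psi$ is true at a state $(s,\omega)$ of $N_j$ iff $M_s\models\psi^\omega$. This follows by induction on $\psi$, once we see that a pair $(t,\omega')\sim_a(s,\omega)$ belongs to $N_j$ iff the displayed antecedent holds at $t$. That is (2), except that the conjunct for $a$ is missing when $a\in G$. But the missing conjunct is $K_a\theta^j_{a,\omega}$, which holds at $s$ and hence at $t$.

Put $\theta^{j+1}_{a,\omega}=\theta^j_{a,\omega}\wedge(K_a\psi_{j+1,a})^\omega$. This depends only on $[\omega]_a$, and by the claim and (1) it satisfies (2) for $j+1$. Finally take $\varphi_a=\theta^k_{a,\omega_0}$. ∎

For the converse, a speaker stores each of her guards on a face of her die that did not come up. The other agents can then refer to the guard by referring to that face.

**Lemma 3.5.** *Let $k\ge1$ and $\varphi_a\in\Gamma_k$ for $a\in G$. Then $\bigwedge_{a\in G}K_a\varphi_a$ is realised in $k$ rounds with private dice. It suffices that $b$'s die has one face for $\top$ and one for each other $b$-guard occurring in these formulas.*

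*Proof.* Let $F_b$ consist of $\top$ and all $b$-guards in the $\varphi_a$, including those inside other guards. Any further faces are left unused and given level $\infty$. Let $\omega_0=(\top,\dots,\top)$.

Define a positive formula $\varphi^+$ by leaving literals and constants unchanged, commuting with $\wedge$ and $\vee$, and putting
$$\Big(K_a\big(\bigwedge_{b\in G\setminus\{a\}}K_b\theta_b\to\varphi\big)\Big)^+=K_a\big(\bigwedge_{b\in G\setminus\{a\}}d_b^{\theta_b}\to\varphi^+\big).$$
In round $j<k$, speaker $b$ announces
$$K_b\bigwedge\{d_b^\theta\to\theta^+\mid\theta\in F_b\text{ has level }j\}.$$
In round $k$ she announces $K_b(d_b^\top\wedge\varphi_b^+)$.

We show by induction on $j<k$ that
$$(s,\omega)\in N_j\quad\text{iff}\quad M_s\models K_b\,\omega_b\text{ for all }b\in G\text{ such that }\omega_b\text{ has level at most }j. \tag{3}$$
This is clear for $j=0$. Assume it for $j$. We claim that if $\varphi\in\Gamma_{j+1}$ has all its guards among the faces, then $\varphi^+$ is true at a state $(s,\omega)$ of $N_j$ iff $M_s\models\varphi$.

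Only the modal case of the induction on $\varphi$ needs attention. There is exactly one $\omega'\sim_a\omega$ with $\omega'_b=\theta_b$ for all $b\in G\setminus\{a\}$. Let $t\sim_as$. The guards $\theta_b$ have level at most $j$, and $a$'s own condition in (3), if there is one, passes from $s$ to $t$. So $(t,\omega')\in N_j$ iff $M_t\models\bigwedge_{b\in G\setminus\{a\}}K_b\theta_b$. The claim follows.

For $b\in G$, the $b$-class of $(s,\omega)$ in $N_j$ projects onto all of $[s]_b$, as one sees by setting the other dice to $\top$. Hence $K_b\varphi^+$ is true at $(s,\omega)$ iff $M_s\models K_b\varphi$. Moreover $b$ knows her own face. So if $j+1<k$, round $j+1$ establishes (3) for $j+1$. If $j+1=k$, it leaves exactly the pairs $(s,\omega_0)$ with $M_s\models\bigwedge_bK_b\varphi_b$. ∎

The two lemmas give the general characterisation.

**Theorem 3.6.** *For $k\ge1$ and an epistemic formula $\chi$, the following are equivalent.*

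1. *$\chi\equiv\bigwedge_{a\in G}K_a\varphi_a$ for some $\varphi_a\in\Gamma_k$.*
2. *A positive protocol with $k$ rounds and private dice realises $\chi$.*
3. *A positive protocol with $k$ rounds and some device has outcome $[\![\chi]\!]$ on every model.*

## 4 Expressivity

### 4.1 An outside announcer

In [7], any true positive formula may be announced. To cover this, add an agent $o$ whose relation is the identity, in models and in devices, and let $o$ be the only speaker. Then $K_o\psi$ means $\psi$, so a protocol is any sequence of positive announcements. We call it an *outside protocol*. The private die of $o$ is a *hidden die*, seen by none of the original agents.

Let $\Pi_1$ be the set of positive formulas. Let $\Pi_{k+1}$ be the closure of the $\Pi_k$ formulas and their negations under $\wedge$, $\vee$ and the $K_a$. Every epistemic formula is equivalent to a formula in some $\Pi_k$.

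**Theorem 4.1.** *An epistemic formula is realised by an outside protocol with $k\ge1$ rounds and some device iff it is equivalent to a $\Pi_k$ formula. In that case a hidden die suffices.*

*In particular, every epistemic formula is realised with a hidden die. If more rounds are allowed, the only modal subformulas needed in the messages have the form "$a$ knows that the die does not show $f$".*

*Proof.* Lemmas 3.4 and 3.5 hold in particular on the models where $\sim_o$ is the identity. There the modal clause of $\Gamma_{k+1}$ reads $K_a(\theta\to\varphi)$, with $\theta\in\Gamma_k$. So it suffices to show that $\Gamma_k$ and $\Pi_k$ agree up to equivalence.

They agree for $k=1$. Suppose that they agree for $k$. Then $\Gamma_{k+1}$ is clearly included in $\Pi_{k+1}$. For the converse we must express the negation of a $\Gamma_k$ formula. Push the negation through $\wedge$ and $\vee$, and use $\neg K_a\eta\equiv K_a(K_a\eta\to\bot)$.

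For the last statement, use this equivalence together with $K_a\eta\equiv K_a(\neg\eta\to\bot)$. By induction on depth, every formula is equivalent to a formula in some $\Gamma_k$ in which every modal clause has the form $K_a(\theta\to\bot)$. Lemma 3.5 translates such a clause into $K_a\neg d_o^\theta$. ∎

Say that a model *has spare coins* if it has the form $M\otimes\Omega_C$, where $C\subseteq P$ is infinite, $\Omega_C$ consists of all valuations of $C$ with universal relations, and $M$ interprets the other atoms. For an APAL formula $\varphi$, let $\varphi^*$ be the result of reading each $\Box$ as "after every finite sequence of truthful positive announcements".

**Corollary 4.2.** *On models with spare coins, every APAL formula $\varphi$ is equivalent to $\varphi^*$.*

*Proof.* Consider an isomorphism of frames that respects the atoms of $\varphi$ and maps the Boolean definable sets onto the Boolean definable sets. It also matches the epistemically definable sets, and it restricts to corresponding submodels. By induction it therefore preserves the truth value of $\varphi$. We use this twice.

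First, flipping any set of coins not occurring in $\varphi$ is such an isomorphism. So $[\![\varphi]\!]$ does not depend on those coins, and announcing $\varphi$ leaves a model with spare coins.

Second, let $N$ have spare coins, and let $\delta$ give the values at a state $s$ of finitely many coins not in $\varphi$. Then $N_s$ and $(N|\delta)_s$ agree on $\varphi$. To see this, take a bijection between the coins outside $\varphi$ and the coins outside both $\varphi$ and $\delta$, and compose with flips so that $s$ goes to $s$.

Now use induction on $\varphi$. Only a quantified formula $\Box\eta$ needs an argument. A sequence of positive announcements amounts to one epistemic announcement. Conversely, let $\chi$ be epistemic and true in $N_s$. Make a hidden die from coins occurring in neither $\chi$ nor $\eta$, and let $\delta$ give their actual values, which serve as the designated face. By Theorem 4.1, positive announcements lead to $N|\chi|\delta$. At $s$ this model agrees with $N|\chi$ on $\eta$. ∎

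### 4.2 What the agents can say

From now on, a *positive conversation* is a positive protocol with $G=A$.

Fix a finite set $Q$ of atoms. The only *$a$-type of depth $0$* is $\emptyset$. An *$a$-view of depth $d$* is a tuple $(v,(\sigma_b)_{b\ne a})$, where $v\subseteq Q$ and each $\sigma_b$ is a $b$-type of depth $d$. An *$a$-type of depth $d+1$* is a set of $a$-views of depth $d$. There are finitely many types and views of each depth.

Each state $s$ has a type $\tau_a^d(s)$ of each depth. We put $\tau^0_a(s)=\emptyset$. The $a$-view of $s$ of depth $d$ is $(V(s)\cap Q,(\tau_b^d(s))_{b\neq a})$, and $\tau_a^{d+1}(s)$ is the set of $a$-views of depth $d$ of the states in $[s]_a$.

**Lemma 4.3.** *The following hold for states of arbitrary models.*

(a) *If $\tau_a^{d+1}(s)\subseteq\tau_a^{d+1}(t)$, then $\tau_a^d(s)\subseteq\tau_a^d(t)$.*

(b) *If $K_a\eta$ has atoms in $Q$ and depth at most $d$, its value at $s$ depends only on $\tau_a^d(s)$.*

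(c) *For every $a$-type $\sigma$ of depth $d$ there is $\theta_\sigma\in\Gamma_d$ such that $K_a\theta_\sigma$ is true at $s$ iff $\tau_a^d(s)\subseteq\sigma$.*

*Proof.* Each part is by induction on $d$.

(a) The case $d=0$ is trivial. For $d>0$, the induction hypothesis shows that states with equal views of depth $d$ have equal views of depth $d-1$.

(b) By the induction hypothesis, the value of $\eta$ at $t\sim_as$ is determined by the $a$-view of $t$ of depth $d-1$ together with $\tau_a^{d-1}(t)=\tau_a^{d-1}(s)$. By (a), the latter is determined by $\tau_a^d(s)$.

(c) For depth $0$ take $\top$. For $\sigma$ of depth $d+1$, let $\theta_\sigma$ be the conjunction, over all views $(v,(\sigma_b)_{b\ne a})\notin\sigma$, of
$$K_a\Big(\bigwedge_{b\ne a}K_b\theta_{\sigma_b}\to\neg\hat v\vee\bigvee_{b\ne a}\ \bigvee_{\sigma'\subsetneq\sigma_b}K_b\theta_{\sigma'}\Big).$$
Here $\hat v$ is the conjunction of literals describing $v$. The implication fails exactly at the states with that view, and $K_a\theta_\sigma\equiv\theta_\sigma$ by (1). ∎

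A formula is *$a$-objective* if it is a Boolean combination of atoms and formulas $K_b\eta$ with $b\ne a$. Here $\eta$ is any epistemic formula, and may mention $a$. An *$a$-report* is a finite disjunction of formulas $K_a\varphi$ with $\varphi$ $a$-objective. For example, $K_a\neg K_bp$ and $K_aK_b\neg K_ap$ are $a$-reports.

**Theorem 4.4.** *An epistemic formula is realised by a positive conversation with some device iff it is equivalent to $\bigwedge_{a\in A}\kappa_a$, where each $\kappa_a$ is an $a$-report. In that case private dice suffice. The outcome of every positive conversation is defined by such a conjunction.*

*Proof.* Let $\varphi$ be $a$-objective, with atoms in $Q$ and depth at most $d$. By Lemma 4.3(b), its value depends only on the $a$-view of depth $d$. So $K_a\varphi\equiv K_a\theta_\sigma$, where $\sigma$ is the set of views of states satisfying $\varphi$. By (1), every $a$-report is therefore equivalent to some $K_a\varphi_a$ with $\varphi_a$ in some $\Gamma_k$. Lemma 3.5 applies.

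For the converse, note that up to equivalence the $a$-reports are closed under $\wedge$ and $\vee$. We show by induction that every formula in $\Gamma_k$ beginning with $K_a$ is equivalent to an $a$-report. Lemma 3.4 then gives the result.

Consider $K_a(\bigwedge_{b\ne a}K_b\theta_b\to\varphi)$. By the induction hypothesis, $\varphi$ is built by $\wedge$ and $\vee$ from literals and reports. The antecedent, the literals and the reports of other agents are $a$-objective. So the implication is equivalent to a conjunction of formulas $\eta\vee\kappa$, with $\eta$ $a$-objective and $\kappa$ an $a$-report. By (1), $K_a(\eta\vee\kappa)\equiv K_a\eta\vee\kappa$. ∎

### 4.3 What the agents can achieve

A report gives a lower bound on what its speaker knows. It cannot exclude that she knows more. We now show that the states left over for this reason do no harm to goals that combine positive requirements with their negations.

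**Theorem 4.5.** *Let $\gamma$ be a Boolean combination of positive formulas, and let $M_s$ be any pointed model. If a truthful unrestricted conversation makes $\gamma$ true, then a positive conversation among all agents, with private dice, achieves $\gamma$ in $M_s$.*

*If the given conversation amounts to a group announcement of depth $d$, and $\gamma$ has depth $e$, then $d+e+|A|$ rounds suffice.*

*Proof.* Let $\chi=\bigwedge_aK_a\chi_a$ be the group announcement, and put $T=[\![\chi]\!]$. Let $Q$ be the set of atoms of $\chi$ and $\gamma$. Write $\gamma$ in disjunctive normal form and select a disjunct true in $(M|T)_s$. Thus we may assume that $\gamma=\pi\wedge\neg\pi'$, with $\pi$ and $\pi'$ positive and of depth at most $e$.

By recursively choosing witnesses for the failure of $\pi'$, we get a finite set $F$ with $s\in F\subseteq T$ and $(M|F)_s\not\models\pi'$. Let $D=d+e+|A|$, and put
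$$\varphi_a=\bigvee_{t\in F}K_a\theta_{\tau_a^D(t)}\in\Gamma_D,\qquad U=[\![\bigwedge_aK_a\varphi_a]\!].$$
By Lemma 3.5, a positive conversation with $D$ rounds and private dice leads to a copy of $M|U$. As $F\subseteq U$, Lemma 2.1(a) shows that $\pi'$ is false in $(M|U)_s$. It remains to show that $\pi$ is true there.

For $y\in U$ and $a\in A$, choose $t_a(y)\in F$ with $\tau_a^D(y)\subseteq\tau_a^D(t_a(y))$. Let the choice depend only on $[y]_a$, and let $t_a(s)=s$.

*Claim.* For all $y\in U$ and $a\in A$ there is a state $y^*\sim_at_a(y)$ of $M$ that agrees with $y$ on $Q$ and satisfies $\tau_b^{d+e}(y^*)=\tau_b^{d+e}(t_b(y))$ for all $b\in A$.

To prove the claim, list the agents as $a_1,\dots,a_m$ with $a_m=a$. We enlarge their types one at a time. More precisely, we construct states $y=y_0,y_1,\dots,y_m$, all agreeing on $Q$, such that
$$\tau_{a_l}^{D-i}(y_i)\subseteq\tau_{a_l}^{D-i}(t_{a_l}(y))\text{ for all }l,\text{ with equality for }l\le i .$$
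Given $y_i$ with $i<m$, write $c=a_{i+1}$. The $c$-view of $y_i$ of depth $D-i-1$ belongs to $\tau_c^{D-i}(t_c(y))$. So it is also the view of some $y_{i+1}\sim_ct_c(y)$. This state has the required $c$-type. Its other types of depth $D-i-1$ are those of $y_i$, so by Lemma 4.3(a) the other inclusions and equalities persist. Take $y^*=y_m$. This proves the claim.

For $j\le e$, $y\in U$ and $z\in S$, let $y\,Z_j\,z$ mean that $y$ and $z$ agree on $Q$ and
$$\tau_b^{d+j}(z)=\tau_b^{d+j}(t_b(y))\quad\text{for all }b\in A.$$
Since $K_b\chi_b$ holds at $t_b(y)$, Lemma 4.3 shows that this implies $z\in T$. Also $s\,Z_e\,s$.

Suppose that $y\,Z_{j+1}\,z$, and let $y'\in U$ with $y'\sim_ay$. Then $t_a(y')=t_a(y)$. Apply the claim to $y'$ and $a$. The $a$-view of $y'^*$ of depth $d+j$ belongs to $\tau_a^{d+j+1}(t_a(y))=\tau_a^{d+j+1}(z)$. So it is the view of some $z'\sim_az$. Then $y'\,Z_j\,z'$: the valuation and the types for $b\ne a$ come from $y'^*$, and the type for $a$ comes from $z$.

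By induction on formulas it follows that if $y\,Z_j\,z$, every positive formula over $Q$ of depth at most $j$ that is true in $(M|T)_z$ is true in $(M|U)_y$. In particular $(M|U)_s\models\pi$. ∎

The theorem fails for goals with one more alternation. In the three-state model of the introduction, $b$ makes $K_a\neg K_bp$ true at $u$ by announcing his ignorance. Every report true at $u$ is true at $w$, because these states lie in one $a$-class and agree on all $b$-objective formulas. So a positive conversation that keeps $(u,\omega_0)$ also keeps $(w,\omega_0)$, whatever the device. At that state $K_bp$ stays true.

## 5 Rounds and coins

### 5.1 Upper bounds

For $a$-classes $X$ and $Y$, write $X\sqsubseteq_aY$ if for each $x\in X$ there is $y\in Y$ with $V(x)=V(y)$ and $x\sim_by$ for all $b\ne a$. Informally, $a$ knows at least as much in $X$ as in $Y$, and nobody else can tell the difference. A union of $a$-classes is *$a$-closed* if it includes $X$ whenever it includes some $Y$ with $X\sqsubseteq_aY$.

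**Theorem 5.1.** *Let $M$ be finite and minimal, with $n$ information classes. A set $T$ is the outcome on $M$ of a positive conversation with some device iff $T=\bigcap_aT_a$ for $a$-closed sets $T_a$. In that case a positive conversation with at most $n$ rounds, and private dice with at most $2n$ faces each, ends in $T\times\{\omega_0\}$.*

*Proof.* Every $a$-report defines an $a$-closed set, so the condition is necessary by Theorem 4.4.

For sufficiency we build sets of formulas $\Theta_a$, initially empty. Two $a$-classes are *alike* if they agree on $K_a\theta$ for all $\theta\in\Theta_a$. For a state $x$, let $\hat x$ be a conjunction of literals that distinguishes $V(x)$ from the other valuations in $M$. Let $\theta_b^x$ be the conjunction of those $\theta\in\Theta_b$ with $M_x\models K_b\theta$. Put
$$\nu_a^x=K_a\Big(\bigwedge_{b\ne a}K_b\theta_b^x\to\neg\hat x\vee\bigvee\{K_b\theta\mid b\ne a,\ \theta\in\Theta_b,\ M_x\not\models K_b\theta\}\Big).$$
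This formula is false on an $a$-class $Y$ iff $Y$ contains a state $y$ such that $V(y)=V(x)$ and the classes $[y]_b$ and $[x]_b$ are alike for all $b\ne a$.

As long as some $\nu_a^x$ separates two alike $a$-classes, add one such formula to $\Theta_a$. Each step splits a block of alike classes, so there are at most $n-|A|$ steps. The formula added in step $i$ belongs to $\Gamma_i$.

When the process stops, relate two states if they have the same valuation and alike classes for all agents. Let $X$ and $Y$ be alike $a$-classes and $x\in X$. The formula $\nu_a^x$ is false on $X$, hence on $Y$, so $x$ is related to a member of $Y$. The relation is therefore a bisimulation, and by minimality it is the identity. The same observation now shows that alike classes are equal.

Consequently the conjunction of the final formulas $\nu_a^x$ that are true on $Y$ holds on $X$ iff $X\sqsubseteq_aY$. Let $\varphi_a$ be the disjunction of these conjunctions over the $a$-classes $Y\subseteq T_a$. Then $\varphi_a\in\Gamma_{n-|A|+1}\subseteq\Gamma_n$, and $K_a\varphi_a$ defines $T_a$.

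Apart from $\top$, there is at most one $b$-guard for each step, and one final guard $\theta_b^x$ for each $b$-class. That makes at most $2n$ faces. Apply Lemma 3.5. ∎

On finite models we can now extend Theorem 4.5 to goals with common knowledge.

**Corollary 5.2.** *Let $M$ be finite, with $n$ information classes, and let a truthful unrestricted conversation lead from $M_s$ to $(M|T)_s$. Then a positive conversation with at most $n$ rounds and $\lceil\log_2n\rceil+1$ private coins per agent leads to a copy of some $(M|U)_s$ such that $(M|U)_s$ and $(M|T)_s$ refine each other. The two agree on all Boolean combinations of positive formulas, even if these contain common knowledge operators.*

*Proof.* Protocols respect bisimulation, so we may assume that $M$ is minimal. Write $T=\bigcap_aT_a$, with $T_a$ a union of $a$-classes. Let $U_a$ be the least $a$-closed set including $T_a$, and put $U=\bigcap_aU_a$. Theorem 5.1 provides the conversation. Since $T\subseteq U$, the model $(M|T)_s$ refines $(M|U)_s$.

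For each $a$-class $X\subseteq U_a$ choose an $a$-class $f_a(X)\subseteq T_a$ with $X\sqsubseteq_af_a(X)$, taking $f_a(X)=X$ if $X\subseteq T_a$. Let $y\in U$. Applying the definition of $\sqsubseteq_a$ for one agent after another gives a state $h(y)\in\bigcap_af_a([y]_a)$ with the valuation of $y$. We take $h(s)=s$. The map $h:U\to T$ preserves valuations and all $\sim_a$, so its graph is a refinement.

Finally, a refinement matches paths as well as single steps. So it also preserves positive formulas with common knowledge. ∎

### 5.2 Lower bounds

Let $A=\{a,b\}$ and let $n\ge9$ be odd. Agent $a$ holds an even number and agent $b$ an odd number, and it is commonly known that the numbers are *not* consecutive.

Formally, the states of $M^n$ are the triples $(i,j,v)$ with $0\le i,j\le n$, $i$ even, $j$ odd, $|i-j|\ne1$ and $v\in\{0,1\}$, except for $(n-3,n,0)$. Agent $a$ sees $i$ and agent $b$ sees $j$. The atom $p$ is true iff $v=1$, the atom $q$ is true iff $i=0$, and all other atoms are false. The actual state is $s=(n-3,n,1)$. There are $n+1$ information classes.

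Put $\delta_0=q$, $\delta_1=K_b\neg q$ and $\delta_{i+1}=K_c\neg\delta_i\wedge\neg\delta_{i-1}$, where $c$ is the agent who can hold $i+1$. By induction, $\delta_i$ says that the number $i$ is held. So if $b$ announces $K_b\delta_n$, then $a$ knows $p$.

Let $\Omega$ be any device. A restriction $N$ of $M^n\otimes\Omega$ is *$k$-uniform* if whether a state $(i,j,v,\omega)$ belongs to $N$ depends only on $\min(i,k)$, $\min(j,k)$, $v$ and $\omega$. The full product is $1$-uniform. For numbers in $\{0,\dots,n\}$ of equal parity, write $i\trianglelefteq_ki'$ if either $i=i'$, or $i\ge k$ and $i'>k$.

**Lemma 5.3.** *Let $N$ be $k$-uniform, where $1\le k\le n-7$.*

(a) *If $(i,j,v,\omega)\in N$ and $i\trianglelefteq_ki'$, then $(i',j',v,\omega)\in N$ for some $j'$ with $j\trianglelefteq_kj'$. The same holds with the two numbers exchanged.*

(b) *Within $N$, the state $(i,j,v,\omega)$ refines $(i',j',v,\omega)$ whenever $i\trianglelefteq_ki'$ and $j\trianglelefteq_kj'$.*

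(c) *For positive $\psi$, the model $N|\psi$ is $(k+1)$-uniform.*

*Proof.* (a) By uniformity it suffices to make $(i',j',v)$ a state of $M^n$. If $i'=i$, take $j'=j$. Otherwise $i'>k$. If $j<k$, we can again take $j'=j$. If $j\ge k$, take $j'\in\{n-2,n-4,n-6\}$ with $|i'-j'|\ne1$.

With the numbers exchanged, the last choice is made from $\{n-1,n-3,n-5\}$. There we choose $n-5$ if $j'=n$, which avoids the missing state.

(b) These pairs of states have equal valuations, since $k\ge1$. By (a) they form a refinement.

(c) Two states that agree on $\min(i,k+1)$, $\min(j,k+1)$, $v$ and $\omega$ are both in $N$ or both outside it. In the first case they refine each other by (b), and so agree on $\psi$. ∎

**Theorem 5.4.** *Let $n\geq 9$ be odd.*

1. *Every positive conversation that achieves $K_ap$ in $M^n_s$ has at least $n-7$ rounds, and its device has at least $n-7$ information classes.*
2. *Every outside protocol that realises $\delta_n$ has more than $n-7$ rounds, whatever its device.*

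*Proof.* For the second part, Lemma 5.3(c) shows that after at most $n-7$ rounds the model is $(n-6)$-uniform. If it contains $(s,\omega_0)$, it contains $(n-3,n-6,1,\omega_0)$, although $\delta_n$ is false at $(n-3,n-6,1)$ in $M^n$.

For the first part, suppose that the number of rounds or the number of information classes of $\Omega$ is at most $n-8$. We maintain a threshold $k$, initially $1$, such that the current model is $k$-uniform.

Consider a round that starts with $k\le n-7$. For an $a$-class $E$ of $\Omega$ and an even number $i$, let $[i,E]$ be the set of current states $(i,j,v,\omega)$ with $\omega\in E$. This is an $a$-class or is empty, and we count a message as true on an empty set.

By Lemma 5.3(a) and (b), if $i\trianglelefteq_ki'$ and $a$'s message is true on $[i',E]$, then it is true on $[i,E]$. So either the message is true on $[i,E]$ for all $i\ge k$, or it is false on $[i,E]$ for all $i>k$. In the second case we say that $E$ is *spent* in this round. We treat the $b$-classes of $\Omega$ in the same way.

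If no class is spent, the round only removes classes belonging to numbers below $k$, and the model stays $k$-uniform. If some class is spent, we increase the threshold by one, as Lemma 5.3(c) allows. A class $E$ cannot be spent twice, because the sets $[i,E]$ with $i>k$ are empty from then on. So there are at most $n-8$ increases, and $k\le n-7$ throughout.

The final model contains $(s,\omega_0)$, and hence $(n-3,n-6,1,\omega_0)$. It then also contains $(n-3,n-6,0,\omega_0)$, since neither agent distinguishes these last two states. So $a$ does not know $p$. ∎

If the agents have $c_a$ and $c_b$ private coins, the device has $2^{c_a}+2^{c_b}$ information classes. One of them therefore needs at least $\log_2(n-7)-1$ coins. Both bounds of Corollary 5.2 are thus optimal up to an additive constant. Theorem 4.5 fails without dice, and indeed with any fixed device.

## 6 Complexity

In this section the input includes an explicitly given finite model, with any finite number of atoms.

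**Proposition 6.1.** *Given $M_s$ and a positive formula $\gamma$, one can decide in polynomial time whether a positive conversation with private dice achieves $\gamma$.*

*Proof.* Make $M$ minimal and put $I=\bigcap_a[s]_a$. We claim that the answer is yes iff $(M|I)_s\models\gamma$. Every set of states of a finite minimal model is definable, so $I$ is the result of a group announcement. One direction thus follows from Theorem 4.5. Conversely, by Lemma 3.4 every outcome containing $s$ includes $I$, and $\gamma$ is preserved under restriction. ∎

Without a device, saying as much as possible can destroy the states on which a later message relies. We show that this makes the problem hard.

A bipartite graph whose edges are labelled by atoms defines a model for two agents. The two sides consist of *$a$-vertices* and *$b$-vertices*. The states are the edges, each satisfying only its label. Two edges are indistinguishable for an agent if they share a vertex of that agent. A *pendant* at a vertex is an edge from it to a new vertex of degree one.

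A round of a conversation removes the vertices on which their owner's message is false, together with their edges. Isolated vertices may be kept.

A relation $\le$, relating vertices on the same side, is a *simulation* if whenever $W\le W'$, each edge $WZ$ is matched by an equally labelled edge $W'Z'$ with $Z\le Z'$. In that case $WZ$ refines $W'Z'$. So a positive message of the owner that is true on $W'$ is true on $W$.

**Theorem 6.2.** *Given a finite pointed model for two agents, it is NP-complete whether a positive conversation without a device achieves $K_ap$. This remains so for any fixed bound $k\ge2$ on the number of rounds.*

*Proof.* At most $|S|$ rounds change the model. For each round, guess the sets defined by the two messages. Check that each is a union of classes of its speaker and is closed under refinement in the current model. By Lemma 2.1(b), these are exactly the sets that the speaker can define. So the problem is in NP.

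For hardness, let $\Phi$ be a set of clauses, none containing complementary literals. The $a$-vertices are $X_0$, $X_1$, $H$ and the clauses $C\in\Phi$. The $b$-vertices are $Y_0$, $Y_1$ and a vertex $L_\ell$ for each literal $\ell$. The edges are as follows.

- $X_iY_j$, labelled $p$ if $i=j$ and $p'$ otherwise.
- $HY_1$, and $CY_0$ and $CY_1$ for every $C$, all labelled $r$.
- For each variable $x$ and $\ell\in\{x,\neg x\}$, the edge $HL_\ell$ and the edges $CL_\ell$ with $\ell\notin C$, all labelled $x$.
- For each variable $x$, a pendant at $L_x$, labelled $g$.

The actual state is $X_0Y_0$.

Suppose that an assignment satisfies $\Phi$. In the first round, $b$ announces the conjunction of $K_b\neg x\vee K_b\neg g$ over the false variables $x$. This removes exactly the corresponding vertices $L_x$.

Choose a true literal in each clause $C$. Let $\eta_C$ be $K_a(\neg x\vee K_b\neg g)$ if that literal is $x$, and $K_a\neg x$ if it is $\neg x$. In the current model $\eta_C$ is true on $C$ and false on $H$. So
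$$\mu=K_b\Big(\neg r\vee\bigvee_C\eta_C\Big)$$
is true on $Y_0$ and false on $Y_1$. When $b$ announces $\mu$, agent $a$ learns $p$.

Now suppose that $\Phi$ is unsatisfiable. We show that every truthful positive conversation maintains the following invariant: the vertices $X_0,X_1,Y_0,Y_1$ are present, and if $H$ is present then so are all clauses.

Assume the invariant. Call $x$ true if $L_x$ is present, and let $C^*$ be a clause that is false under this assignment. Let $\le$ contain the identity, all pairs $X_i\le X_j$ and all pairs $Y_i\le Y_j$. If $H$ is present, add

- $C\le H$ for all $C$;
- $H\le C^*$;
- $L_{\neg x}\le L_x$ whenever both are present.

We check that this is a simulation. The edges $X_iY_j$ are matched by symmetry. For $Y_i\le Y_j$, edges to clauses are matched by edges to the same clauses, and $Y_1H$ is matched by $Y_0C^*$. For $C\le H$, both $r$-edges are matched by $HY_1$, and $CL_\ell$ by $HL_\ell$. For $L_{\neg x}\le L_x$, all edges are matched by $L_xH$.

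For $H\le C^*$, only the edges $HL_\ell$ with $\ell\in C^*$ lack an immediate match. Such a literal is false. If $\ell=x$, then $L_x$ is absent and there is nothing to match. If $\ell=\neg x$, then $L_x$ is present, and we use $C^*L_x$.

The next messages are true on $X_0$ and $Y_0$, hence on $X_1$ and $Y_1$. If $a$'s message is true on $H$, it is true on every clause. So the invariant is maintained. The edge $X_0Y_1$ is never removed, and $a$ never learns $p$. ∎

For one outside announcement, reachability of a submodel is decidable in polynomial time by Lemma 2.1(b). A second announcement already makes it hard.

**Theorem 6.3.** *Given a finite model $M$ for two agents and a set $T$ of states, it is NP-complete whether a sequence of positive announcements, without a device, leads from $M$ to $M|T$. This remains so for any fixed bound $k\ge2$ on its length.*

*Proof.* For membership in NP, guess the successive domains and use Lemma 2.1(b).

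For hardness, extend the previous graph. For each variable $x$, add pendants labelled $h$ at $L_x$ and at $L_{\neg x}$, and call the first of these $h_x$. Also add a $b$-vertex $L'_x$, with a pendant labelled $g$ and with edges labelled $x$ to $H$ and to all clauses. Let $T$ consist of all edges except $X_0Y_1$ and the $h_x$. The positive formula
$$\lambda_x=\neg h\vee K_b\neg g\vee K_b\neg x$$
is false exactly at $h_x$.

Given a satisfying assignment, first announce the conjunction of the $\lambda_x$ for false $x$. Define $\mu$ as before, now taking $\eta_C=K_a(\neg x\vee K_b\neg g\vee K_b\neg h)$ for a chosen literal $x$, and $\eta_C=K_a(\neg x\vee K_b\neg h)$ for a chosen literal $\neg x$. Again $\eta_C$ is true on $C$ and false on $H$. Announcing $\neg p'\vee\mu$ together with the remaining $\lambda_x$ leaves exactly $T$.

Conversely, suppose that $\Phi$ is unsatisfiable and that $M|T$ is reached. Just before $X_0Y_1$ is removed, the model lacks at most some of the $h_x$. Call $x$ true if $h_x$ is present, and let $C^*$ be a false clause.

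Take the relation $\le$ of the previous proof, but replace the pairs of distinct literal vertices by $L_{\neg x}\le L_x$ for true $x$ and $L_x\le L'_x$ for false $x$. For each such pair, also relate the ends of the equally labelled pendants. This is again a simulation. For the new pairs, pendants match pendants and the other edges are matched by the edge to $H$. An edge $HL_x$ with $x\in C^*$ is matched by $C^*L'_x$. The remaining cases are as before.

So $X_0Y_1$ refines $X_1Y_0$, which belongs to $T$. By Lemma 2.1(a) it cannot be removed, a contradiction. ∎

## 7 Conclusion

We have determined what sequences of positive announcements can convey when independent dice are available. For an outside announcer, positivity costs rounds but excludes no announcement. Agents who all take part can convey exactly their reports, and these suffice for every Boolean combination of positive goals that unrestricted conversation achieves. On finite models this takes, in the worst case, linearly many rounds and logarithmically many coins. Without dice, the reachability problems of Section 6 are NP-complete.

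We leave two questions open. Our lower bound on the size of the device concerns conversations, and we do not know whether a hidden die of fixed size suffices for an outside announcer on all finite models. We also have no characterisation of the formulas that are realised with no device at all.
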